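\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\Rightarrow}
\newcommand{\ad}{\downarrow}
\newcommand{\I}[1]{[\![#1]\!]}
\newcommand{\SN}{\mathcal{SN}}
\newcommand{\WF}{\mathcal{WF}}
\newcommand{\Rec}{\mathcal{R}ec}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\List}{\mathit{list}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\ord}{\mathit{ord}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\Lim}{\mathit{lim}}
\newcommand{\Unit}{\mathit{unit}}
\newcommand{\Tt}{\mathit{tt}}
\newcommand{\At}{\mathit{at}}
\newcommand{\gen}{\mathit{gen}}
\newcommand{\Left}{\mathit{left}}
\newcommand{\id}{\mathit{id}}
\newcommand{\It}{\mathit{it}}
\newcommand{\iter}{\mathit{iter}}
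\newcommand{\guard}{\mathit{guard}}
\newcommand{\grow}{\mathit{grow}}
\newcommand{\Copy}{\mathit{copy}}
\newcommand{\child}{\mathit{child}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\search}{\mathit{search}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\refl}{\mathit{refl}}
\newcommand{\cast}{\mathit{cast}}
\newcommand{\test}{\mathit{test}}
\newcommand{\Loop}{\mathit{loop}}
\newcommand{\false}{\mathsf{false}}

\begin{document}

\title{The limits of admissible recursors in the\\
Calculus of Algebraic Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A theorem of Blanqui asserts that a confluent Calculus of Algebraic
Constructions is strongly normalizing if its recursors are admissible and
its other definitions satisfy the usual syntactic conditions. We give a
counterexample with seven rules. We then consider any set of recursors for
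Brouwer ordinals that stays admissible when symbols are added, and prove
that it leads to a similar counterexample unless its notion of
computability is $\Pi^1_1$-hard. In particular, the iterators at all finite
types taken together are not enough. Finally, we prove that admissibility of
finite systems is computably equivalent to truth in full higher-order
arithmetic. One strongly normalizing system with three rules has admissible
recursors if and only if the continuum hypothesis holds. All our systems are
orthogonal and rewrite objects only.
\end{abstract}

\section{Introduction}

The Calculus of Constructions (CC) \cite{cc} can be extended with inductive
types by building in their recursors, as in the Calculus of Inductive
Constructions (CIC) \cite{cic,werner}, or by accepting definitions by
rewriting, as in the Calculus of Algebraic Constructions (CAC)
\cite{thesis,mscs}. Either way, a normalization proof has to say which terms
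of an inductive type are computable. It can inspect the arguments of their
constructors, or the behaviour of the functions applied to them. These are
the {\em introduction-based} and {\em elimination-based} interpretations of
Matthes \cite{matthes}.

Blanqui \cite{tlca,fi} made the second one into a general criterion. The
user chooses for each type a set of symbols, its {\em recursors}, which
determine its interpretation. If these sets satisfy a semantic condition
called {\em admissibility}, and the remaining symbols satisfy the syntactic
conditions of \cite{thesis}, chiefly the General Schema, then the main
theorem of \cite[Section 5]{tlca} asserts strong normalization. We study how
much freedom this choice can really be given, and how hard admissibility is
to recognize.

Let us start with an example. Take the type $\ord$ of Brouwer ordinals, with
constructors $\zero:\ord$ and $\Lim:(\nat\A\ord)\A\ord$. As its only
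recursor, take the function that tells whether a path leads to a limit node:
\[
\begin{array}{r@{~~}c@{~~}l}
\At &:& \ord\A\List\A(X:\star)X\A X\A X\\
\At~\zero~l~X~a~b &\to& b\\
\At~(\Lim~g)~\nil~X~a~b &\to& a\\
\At~(\Lim~g)~(\cons~n~l)~X~a~b &\to& \At~(g~n)~l~X~a~b
\end{array}
\]
Let $\id_T=[x:T]x$ and $\omega=\Lim~[n:\nat](\gen~\Tt~n~\ord~\id_{\ord})$,
where $\gen$ is the following recursor for the type $\Unit$ with single
constructor $\Tt$:
\[
\begin{array}{r@{~~}c@{~~}l}
\gen &:& \Unit\A\nat\A(X:\star)(\ord\A X)\A X\\
\gen~\Tt~0~X~k &\to& k~\omega\\
\gen~\Tt~(s~n)~X~k &\to& k~\zero
\end{array}
\]
Last, compute the length of the leftmost branch by structural recursion:
\[
\begin{array}{r@{~~}c@{~~}l}
\Left &:& \ord\A\nat\\
\Left~\zero &\to& 0\\
\Left~(\Lim~g) &\to& s~(\Left~(g~0))
\end{array}
\]
We show in Section \ref{sec-counter} that this system meets all the
hypotheses of the theorem. Yet $\Left~\omega\to^+ s~(\Left~\omega)$. The
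reason is that admissibility makes the subtrees of a computable tree
computable, but does not make them smaller. The well-known sources of
non-termination are absent here: there is no negative type \cite{mendler},
no test on types \cite{harper}, and no recursor that fires without a
constructor \cite{abel}.

One may hope that $\At$ is just too weak, and that a richer supply of
recursors would do. Our main result is a lower bound on what is needed. Fix
any recursors for $\ord$ that stay admissible when symbols are added. Then
add finitely many symbols, giving recursors to no new type other than
$\Unit$. If the theorem is to hold for all these extensions, computability
at type $\ord$ must decide the well-foundedness of primitive recursive
relations, a $\Pi^1_1$-complete problem (Section \ref{sec-lower}). The
polymorphic iterator does decide it. In a recursively presented system,
recursors whose result types are built from $\nat$ and $\List$ by arrows,
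finite sums and finite products never do (Section \ref{sec-finite}).

That weak observers may take an ill-founded tree for a well-founded one is
an old idea. It underlies the failure of bar induction in recursive models
\cite{troelstra}, and we borrow the overspill argument from the theory of
pseudo-well-orderings \cite{feferman,harrison}. What we add is a way to turn
each such mistake into an infinite reduction of a well-typed term, by means
of rules that are themselves admissible. Overspill also yields a strongly
normalizing system that no choice of recursors can handle. This contrasts
with Cousineau's completeness theorem for modified candidates in minimal
deduction modulo \cite{cousineau}.

Finally, one may hope for a syntactic description of admissibility. For
finite first-order rewrite systems, termination is $\Pi^0_2$-complete, and
some dependency pair problems are $\Pi^1_1$-complete \cite{endrullis}. We
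prove that admissibility of finite systems is exactly as hard as truth in
arithmetic of all finite orders, even for systems with three rules that are
known to be strongly normalizing (Section \ref{sec-hoa}). No recursive type
is involved, so adding a well-foundedness requirement would not lower this
bound.

Our counterexamples use recursors other than those of CIC. They contradict
neither the normalization of CIC nor the introduction-based results of
\cite{thesis,mscs}.

\section{The Calculus of Algebraic Constructions}

Our notations are those of \cite{tlca}. The sorts are $\star$ and $\Box$,
$[x:T]u$ is an abstraction, and $(x:T)U$ is a product, written $T\A U$ when
it is not dependent. Each symbol $f$ has a closed type $\tau_f$, and symbols
are compared by a well-founded precedence. A symbol is {\em defined} if it
heads the left-hand side of a rule, and {\em constant} otherwise. A {\em
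constructor} is a symbol, constant or not, whose output type is headed by a
constant predicate symbol. The relation $\to$ combines $\beta$-reduction and
rewriting, and the conversion rule uses its joinability relation $\ad$. A
{\em head-reduct} results from applying a rule at the root. We write $\SN$
for the set of strongly normalizing terms, typable or not. A CAC is {\em
strongly normalizing} if all its typable terms are in $\SN$.

{\bf Every CAC in this paper is orthogonal (left-linear and without critical
pairs), and its rules are well typed and define objects only.} Hence $\to$
is confluent \cite{klop} and $\ad$ is an equivalence. The arity of a symbol
is the number of leading products in its type.

\begin{definition}[Candidates and interpretations]
The {\em neutral} terms are all terms except abstractions,
constructor-headed terms and partial applications of defined symbols. A {\em
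candidate} is a set $R$ of terms such that (R1) $R\subseteq\SN$, (R2) $R$ is
closed under reduction, and (R3) $R$ contains each neutral term whose
one-step reducts are all in $R$. We let
$R\A S=\{t\mid\forall u\in R,\ tu\in S\}$.

Let $\cR_\star$ be the set of candidates, and $\cR_U$ a singleton if $U$ is
a type. For a kind $(x:U)K$, let $\cR_{(x:U)K}$ be the set of functions that
map a term $u$ and an element of $\cR_U$ to an element of $\cR_K$, and are
invariant under reduction of $u$. An {\em interpretation} $I$ picks some
$I_C\in\cR_{\tau_C}$ for each predicate symbol $C$. A {\em valuation} $\rho$
maps each variable to a pair $(u,S)$ of a term and a value, and $t\rho$ is
$t$ with these terms substituted. We let $\I{\star}_\rho=\SN$,
$\I{C}_\rho=I_C$, $\I{x}_\rho=S$ if $\rho(x)=(u,S)$, and
\[
\begin{array}{l}
\I{(x:U)V}_\rho=\{t\mid\forall u\in\I{U}_\rho,\ \forall S\in\cR_U,\
tu\in\I{V}_{\rho[x\mapsto(u,S)]}\},\\[1mm]
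\I{[x:U]v}_\rho(u,S)=\I{v}_{\rho[x\mapsto(u,S)]},\qquad
\I{tu}_\rho=\I{t}_\rho(u\rho,\I{u}_\rho).
\end{array}
\]
Objects have the trivial value, and $\rho$ is omitted for closed terms. A
valuation is {\em valid} for an environment if
$\rho(x)\in\I{U}_\rho\times\cR_U$ for each declaration $x:U$. A symbol $f$
is {\em computable} if $f\in\I{\tau_f}$.
\end{definition}

Types and kinds are interpreted by candidates, every candidate contains the
variables, and $\I{T}_\rho$ does not change when the terms of $\rho$ are
reduced. Predicate symbols, being constant, are always computable. We use
the usual soundness lemma for CC, in which symbols behave like variables
(see \cite{mscs}). It holds for every interpretation since no rule rewrites
a predicate.

\begin{lemma}[Soundness]\label{lem-sound}
If $\Gamma\vdash t:T$ is derivable using only computable symbols and $\rho$
is valid for $\Gamma$, then $t\rho\in\I{T}_\rho$, where $\I{\Box}=\SN$. In
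particular, a CAC whose symbols are all computable is strongly normalizing.
\end{lemma}

Let $f\vec u$ be a full application. We call {\em contractum} of $f\vec u$
any head-reduct of a term $f\vec u'$ such that $\vec u\to^*\vec u'$.

\begin{lemma}[Expansion]\label{lem-exp}
Let $R$ and $S$ be candidates.
\begin{enumerate}
\item If $T\in\SN$ and $v\{x\mapsto u\}\in S$ for all $u\in R$, then
$[x:T]v\in R\A S$.
\item Assume that $f$ is not a constructor, or that $R=\SN$. If
$\vec u\in\SN$ and all the contracta of $f\vec u$ are in $R$, then
$f\vec u\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), $v\in\SN$ since $x\in R$, and $([x:T]v)u\in S$ follows from (R2)
and (R3) by induction on the reductions of $T,v,u$ \cite{girard}. For (2),
by induction on the reductions of $\vec u$, all the one-step reducts of
$f\vec u$ are in $R$. This is enough if $R=\SN$. Otherwise $f\vec u$ is
neutral and (R3) applies.\qed
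\end{proof}

\section{Admissible recursors}

We now recall the criterion of \cite[Sections 4 and 5]{tlca}. Each
constructor comes with a set of {\em accessible} arguments, and each
predicate symbol $C:(\vec z:\vec V)\star$ with a possibly empty set
$\Rec(C)$ of recursors.

\begin{definition}[Recursors]
A {\em recursor} for $C$ is a symbol $f:(\vec z:\vec V)(z:C\vec z)W$, not a
constructor, subject to the following requirements. Its rules have the shape
$f\vec z\,t\,\vec u\to r$, where $t$ is constructor-headed and $r$ contains
no variable of $\vec z$. The type $W$ contains no predicate symbol greater
than $C$, and those equivalent to $C$ only at positive positions.
\end{definition}

\begin{definition}[Induced interpretation]
The {\em induced} interpretation $I_C$ is a least fixpoint. If
$\Rec(C)=\emptyset$, it is the fixpoint of the operator that collects the
terms $t\in\SN$ such that, whenever $t$ reduces to a full application of a
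constructor of $C$, the accessible arguments belong to the interpretations
of their types.

If $\Rec(C)\neq\emptyset$, the operator collects, for arguments
$(\vec a,\vec S)$, the terms $t$ such that
$f\vec a^*t\in\I{W}_{\vec z\mapsto(\vec a,\vec S),z\mapsto t}$ for every
$f\in\Rec(C)$. Here $\vec a^*$ are the normal forms of $\vec a$. If one of
them does not exist, the result is $\SN$.
\end{definition}

Unless we say otherwise, the interpretation is the induced one.

\begin{definition}[Admissibility]
A recursor $f:(\vec z:\vec V)(z:C\vec z)(\vec y:\vec U)V$ is {\em
head-computable} if, for each constructor $c:(\vec x:\vec T)C\vec v$ and all
valid values of $\vec x$ and $\vec y$, the head-reducts of the corresponding
instance of $f\vec v(c\vec x)\vec y$ lie in the interpretation of $V$, where
$\vec z,z$ take the values of $\vec v,c\vec x$. The set $\Rec(C)$ is {\em
complete} if, whenever an instance of $c\vec x$ lies in the interpretation
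of $C\vec v$ and the instances of $\vec v$ are in $\SN$, its accessible
arguments lie in the interpretations of their types. It is {\em admissible}
if it is complete and its elements are head-computable.
\end{definition}

The empty set is admissible. For the systems that we consider, the theorem
of \cite[Section 5]{tlca} says that the following hypothesis implies strong
normalization.
\begin{quote}
{\bf(H)} Every $\Rec(C)$ is admissible, and the symbols that are not
recursors satisfy the conditions of \cite{thesis}.
\end{quote}
We only need a basic case of these conditions (see also \cite{mscs}).
Accessible arguments will have closed, strictly positive types. The defined
symbols that we introduce and that are not recursors are declared
higher-order and have no accessible argument. Their rules have the shape
$f(c\vec x)\vec y\to r$, with distinct variables $\vec x\vec y$ and with
$\vec x$ accessible. The term $r$ is built from these variables, smaller
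symbols, and recursive calls on some $x_j$, or on $x_j\,n$ if $x_j$ is a
function. Such rules are safe and follow the General Schema, which covers
recursion on Brouwer ordinals since \cite{bjo}.

\section{Brouwer ordinals}
\label{sec-ord}

Up to Section \ref{sec-finite}, our systems contain the types
$\nat<\List<\ord$, each alone in its precedence class, with the constant
constructors
\[
\begin{array}{lll}
0:\nat, &\quad \nil:\List, &\quad \zero:\ord,\\
s:\nat\A\nat, &\quad \cons:\nat\A\List\A\List, &\quad
\Lim:(\nat\A\ord)\A\ord.
\end{array}
\]
All their arguments are accessible, and no other constructor of these types
has an accessible argument. We take $\Rec(\nat)=\Rec(\List)=\emptyset$. The
union of $\to$ and of the strict subterm relation $\rhd$ is well founded on
$\SN$, so the induced interpretation has $I_{\nat}=I_{\List}=\SN$. We
identify a number $n$ with the numeral $s^n0$.

In this section, $I$ is an arbitrary interpretation.

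\begin{definition}[Branches]
A {\em branch} of a term $t$ is an infinite sequence $n_1,n_2,\ldots$ in
$I_{\nat}$ for which there are terms $g_j$ such that $t\ad\Lim~g_1$ and
$g_jn_j\ad\Lim~g_{j+1}$ for all $j$. Let $\WF$ be the set of terms of $\SN$
that have no branch.
\end{definition}

\begin{lemma}\label{lem-wf}
The set $\WF$ is a candidate. It contains $\zero$, and $\Lim~g$ for all
$g\in I_{\nat}\A\WF$. It includes the introduction-based interpretation of
$\ord$.
\end{lemma}

\begin{proof}
Convertible terms have the same branches, whence (R2). A neutral term with a
branch reduces to some $\Lim~g$ in at least one step, so one of its one-step
reducts has a branch, whence (R3).

Now let $t\in\SN$ be such that $t\to^*\Lim~g$ implies
$g\in I_{\nat}\A\WF$. If $t$ had a branch $n_1,n_2,\ldots$, it would reduce
to some $\Lim~g$ with $g\ad g_1$, and $n_2,n_3,\ldots$ would be a branch of
$g\,n_1\in\WF$. So $t\in\WF$. This gives the other assertions.\qed
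\end{proof}

The absence of branches is exactly what is missing from admissibility for
structural recursion to be computable. To state this, we use the polymorphic
iterator $\iter:\ord\A O$, where $O=(X:\star)X\A((\nat\A X)\A X)\A X$:
\[
\begin{array}{r@{~~\to~~}l}
\iter~\zero~X~a~b & a\\
\iter~(\Lim~g)~X~a~b & b~[n:\nat](\iter~(g~n)~X~a~b)
\end{array}
\]

\begin{lemma}[Iteration]\label{lem-iter}
Assume that the system contains $\iter$.
\begin{enumerate}
\item If $\iter~t\in\I{O}$ then $t$ has no branch.
\item Assume that $\Lim~g\in I_{\ord}$ implies $g\in I_{\nat}\A I_{\ord}$.
Then $\iter$ is computable if and only if $I_{\ord}\subseteq\WF$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\hat t=\iter~t~\ord~\zero~\Lim$. Interpreting $X$ by $\WF$, we get
$\hat t\in\WF$ from Lemma \ref{lem-wf}. If $t\ad\Lim~g$, then
$\hat t\ad\Lim~h$ for a term $h$ such that $h\,n\to\widehat{g\,n}$ for all
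$n$. Hence every branch of $t$ is a branch of $\hat t$.

(2) One direction follows from (1). For the other, put $t\succ g\,n$ if
$t\in I_{\ord}$, $t\to^*\Lim~g$ and $n\in I_{\nat}$. This is a relation on
$I_{\ord}$, and it is well founded as there is no branch. We prove by
$\succ$-induction that $\iter~t~A~a~b\in R$ for every candidate $R$,
$A\in\SN$, $a\in R$ and $b\in(I_{\nat}\A R)\A R$. A contractum is either
$a'$ or $b'\,[n:\nat](\iter~(g~n)~A'~a'~b')$, where primes denote reducts
and $t\to^*\Lim~g$. It is in $R$ by the induction hypothesis and Lemma
\ref{lem-exp}(1). We conclude by Lemma \ref{lem-exp}(2).\qed
\end{proof}

\section{A non-terminating system}
\label{sec-counter}

\begin{theorem}[Counterexample]\label{thm-counter}
The system of the introduction, with $\Rec(\ord)=\{\At\}$ and
$\Rec(\Unit)=\{\gen\}$, satisfies (H) and is not strongly normalizing.
\end{theorem}

\begin{proof}
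In the precedence, put $\Unit$ above $\ord$, then the constant constructors,
then $\At$, $\gen$ and $\Left$. The rules are orthogonal and well typed,
$\At$ and $\gen$ are recursors, and $\Left$ follows the General Schema.
Since $\ord$ does not occur in the result type of $\At$, we have
$t\in I_{\ord}$ if and only if
\begin{equation}\label{eq-at}
\At~t~l~A~a~b\in R\quad\mbox{for all $l,A\in\SN$, all candidates $R$ and
all $a,b\in R$.}
\end{equation}

We first prove that $\{\At\}$ is admissible. Let $g\in\SN\A I_{\ord}$ and
let $l,A,R,a,b$ be as in (\ref{eq-at}). A head-reduct of
$\At~\zero~l~A~a~b$ or of $\At~(\Lim~g)~l~A~a~b$ is $a$, $b$, or
$\At~(g~n)~l'~A~a~b$ with $l=\cons~n~l'$. The last one is in $R$ because
$n,l'\in\SN$ and $g\,n\in I_{\ord}$. So $\At$ is head-computable. For
completeness, let $\Lim~g\in I_{\ord}$ and $n\in\SN$. Then
$\At~(\Lim~g)~(\cons~n~l)~A~a~b$ is in $R$, hence so is its reduct
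$\At~(g~n)~l~A~a~b$. Thus $g\,n\in I_{\ord}$.

We now prove that $\{\gen\}$ is admissible. Completeness is vacuous. The
head-reducts to consider are $k~\omega$ and $k~\zero$ with
$k\in I_{\ord}\A R$, so it suffices to show that
$\omega,\zero\in I_{\ord}$. Write $\omega=\Lim~h$, and note that this term
is normal. Let $Z$ consist of the terms
\[
\omega,\quad\zero,\quad\id_{\ord}~\omega,\quad\id_{\ord}~\zero,\quad
h~n,\quad\gen~\Tt~n~\ord~\id_{\ord}\qquad(n\in\SN).
\]
The set $Z$ is included in $\SN$ and closed under reduction, and $\omega$ is
its only element headed by $\Lim$. We prove (\ref{eq-at}) for all $t\in Z$
at once, by induction on $l$ ordered by ${\to}\cup{\rhd}$. A contractum of
$\At~t~l~A~a~b$ is a reduct of $a$ or $b$, or a term
$\At~(h~n)~l'~A'~a'~b'$ with $l\to^*\cons~n~l'$. In the latter case,
$h\,n\in Z$ and the induction hypothesis applies to $l'$. Lemma
\ref{lem-exp} concludes.

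So (H) holds. However, the closed term $\Left~\omega$ has type $\nat$, and
$\Left~\omega\to s~(\Left~(h~0))\to^+s~(\Left~\omega)$.\qed
\end{proof}

Note that $\Left$ cannot be put in $\Rec(\ord)$, because it is a constructor
of $\nat$. The step that fails in \cite{tlca} is the inference from
completeness to the computability of the higher-order symbols. The argument
of \cite{thesis,mscs} also needs $g\,n$ to enter the fixpoint at an earlier
stage than $\Lim~g$, whereas here there is only one stage. The journal
version makes the same inference \cite[Section 6]{fi}, and $\At$ and $\gen$
meet its stricter definition of recursors too.

\section{A lower bound for arbitrary recursors}
\label{sec-lower}

We now let $\Rec(\ord)$ be arbitrary. To represent primitive recursive
functions, we use the symbol $\It:\nat\A(X:\star)X\A(X\A X)\A X$, which is
not declared a recursor:
\[
\It~0~X~a~f\to a\qquad\qquad \It~(s~n)~X~a~f\to f~(\It~n~X~a~f).
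\]
If $I_{\nat}=\SN$, it is computable by Lemma \ref{lem-exp} and induction on
its first argument, ordered by ${\to}\cup{\rhd}$.

\begin{definition}[Stable bases]
An {\em extension} of a CAC adds greater symbols, and rules defining new
symbols only. Old types keep their recursors, and their new constructors
have no accessible argument. An extension is {\em mild} if it adds finitely
many symbols and rules, and the only new type with recursors is a copy of
$\Unit$.

A {\em stable base} is a CAC that contains the signature of Section
\ref{sec-ord} and $\It$, has $\Rec(\ord)\neq\emptyset$, satisfies (H), and
whose sets of recursors remain admissible in every extension.
\end{definition}

The last requirement is there because the interpretation is recomputed over
the terms of the extension. The admissibility proof for $\{\At\}$ works in
any extension. Mildness prevents us from merely adding a disjoint copy of
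the previous counterexample: every new recursive type has its
introduction-based interpretation.

Let $(<_e)_{e\in\mathbb{N}}$ be an effective list of the definitions of
primitive recursive binary relations. A sequence $n_1,n_2,\ldots$ is {\em
descending} if $n_{j+1}<_e n_j$ for all $j$. Let $\bW$ be the set of $e$ for
which there is no infinite descending sequence. By a theorem of Kleene,
$\bW$ is $\Pi^1_1$-complete, hence not hyperarithmetical
\cite[Chapter 16]{rogers}.

Given a stable base $\cA$ and a number $e$, we build a mild extension
$\cA_e$. It generates the tree of descending sequences in $\ord$, copies it
to a type whose computable elements really are well founded, and then
searches for a descending sequence that is missing from the copy. We add the
types $\ord'<\Unit$, the constructors $\Lim':(\nat\A\ord')\A\ord'$, whose
argument is accessible, and $\Tt:\Unit$, and the symbols
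\[
\begin{array}{l}
\Copy:\ord\A\ord',\qquad\child:\ord'\A\nat\A\ord',\qquad
\ok:\ord'\A\nat,\\
\grow:\Unit\A\nat\A\nat\A(X:\star)(\ord\A X)\A X,\\
\search:\Unit\A\nat\A\ord'\A\nat\A(X:\star)X,
\end{array}
\]
in increasing precedence. We take $\Rec(\ord')=\emptyset$ and
$\Rec(\Unit)=\{\grow,\search\}$. The rules are:
\[
\begin{array}{r@{~~\to~~}l}
\Copy~(\Lim~g) & \Lim'~[n:\nat](\Copy~(g~n))\\
\child~(\Lim'~g)~n & g~n\\
\ok~(\Lim'~g) & 0\\
\grow~\Tt~(s~y)~m~X~k & k~G(m)\\
\search~\Tt~0~t~i~X & \search~\Tt~(w~i~t)~t~(s~i)~X
\end{array}
\]
Here $G(m)$, and the root $T_e$ of the tree, are the terms
\[
\begin{array}{r@{~=~}l}
G(m) & \Lim~[n:\nat](\grow~\Tt~(r~m~n)~n~\ord~\id_{\ord}),\\
T_e & \Lim~[n:\nat](\grow~\Tt~(s~0)~n~\ord~\id_{\ord}).
\end{array}
\]

It remains to define the closed terms $r$ and $w$. They must behave well on
all of $\SN$, not only on numerals. We omit type annotations. Let
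$\guard~a~b$ abbreviate $\It~a~\nat~b~\id_{\nat}$. If $a$ reduces to a
numeral then $\guard~a~b\to^*b$. If $a\in\SN$ does not, its normal form is
$s^ku$ where $u$ is neither $0$ nor of the form $s\,v$. Then $\guard~a~b$
reduces to $\guard~u~b$, all of whose reducts are headed by $\It$. By
confluence, it reduces neither to $0$ nor to any $s\,v$.

Let $\chi$ represent the characteristic function of $n<_em$ by means of $0$,
$s$ and $\It$, and let $r=[m][n](\guard~m~(\guard~n~(\chi~m~n)))$. For
$m,n\in\SN$ we get:
\begin{quote}
(a) $r~m~n$ reduces to some $s\,v$ if and only if $m$ and $n$ reduce to
numerals $m_0$ and $n_0$ such that $n_0<_e m_0$.
\end{quote}
Let $\sigma_i$ be the finite sequence with code $i$ if this sequence is
descending, and the empty sequence otherwise. Let $\ell~i$ and $p~i~j$
represent its length and its $(j+1)$-th entry. Let $w=[i][x](\guard~i~(\ok~v))$,
where $v$ is
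\[
\It~(\ell~i)~(\nat\A\ord'\A\ord')~([j][y]y)~
([h][j][y](h~(s~j)~(\child~y~(p~i~j))))~0~x.
\]
Write $t/(n_1,\ldots,n_k)$ for $\child~(\ldots(\child~t~n_1)\ldots)~n_k$.
For $i\in\SN$ we get:
\begin{quote}
(b) If $i$ reduces to a numeral $i_0$ then
$w~i~t\to^*\ok~(t/\sigma_{i_0})$. Otherwise, $w~i~t$ does not reduce to $0$.
\end{quote}

The system $\cA_e$ is orthogonal and meets the syntactic part of (H). We now
see that it loops, and then determine when its recursors are admissible.

\begin{lemma}\label{lem-loop}
The system $\cA_e$ is not strongly normalizing. If $I_{\nat}$ contains the
numerals, every infinite descending sequence is a branch of $T_e$.
\end{lemma}

\begin{proof}
Let $m,n$ be numerals. If $T_e=\Lim~g$ then $g\,n\to^*G(n)$. By (a), the
same holds if $G(m)=\Lim~g$ and $n<_em$. This proves the second assertion.
Moreover, $\child~(\Copy~(\Lim~g))~n\to^*\Copy~(g~n)$. So, for every
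descending $\sigma$, the term $(\Copy~T_e)/\sigma$ reduces to some
$\Copy~(\Lim~g)$. By (b), $w~i~(\Copy~T_e)\to^*0$ for every numeral $i$. We
obtain the reductions of well-typed closed terms
\[
\search~\Tt~0~(\Copy~T_e)~i~\nat\ \to^+\
\search~\Tt~0~(\Copy~T_e)~(s~i)~\nat
\]
for all $i$.\qed
\end{proof}

\begin{lemma}[Growth]\label{lem-grow}
Consider a system containing $\It$ and $\grow$, and an interpretation for
which $I_{\nat}=\SN$ and $\Lim$ is computable. If $e\in\bW$, then $\grow$ is
computable and $T_e\in I_{\ord}$.
\end{lemma}

\begin{proof}
We prove that $G(m)\in I_{\ord}$ for all $m\in\SN$. By the computability of
$\Lim$ and Lemma \ref{lem-exp}(1), it suffices to show that
$\grow~\Tt~(r~m~n)~n~\ord~\id_{\ord}\in I_{\ord}$ for all $n\in\SN$. We have
$r~m~n\in\SN$ by Lemma \ref{lem-sound}. The contracta are the terms
$\id_{\ord}~G(n')$ with $n\to^*n'$. By (a), there are none unless $m$ and
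$n$ reduce to numerals $m_0$ and $n_0$ with $n_0<_em_0$. So Lemma
\ref{lem-exp}(2) applies, directly if $m$ does not reduce to a numeral, and
by $<_e$-induction on $m_0$ otherwise.

By Lemma \ref{lem-exp} again, $\grow~u~b~m~A~k\in R$ for all
$u,b,m,A\in\SN$ and $k\in I_{\ord}\A R$. Both assertions follow.\qed
\end{proof}

The recursor $\search$ behaves in the opposite way: it is the existence of
an infinite descending sequence, however complex, that makes it terminate on
computable arguments.

\begin{lemma}[Search]\label{lem-search}
If $e\notin\bW$, then $\search$ is head-computable in $\cA_e$.
\end{lemma}

\begin{proof}
Let $I'=I_{\ord'}$. We first check that $w\in\SN\A I'\A\SN$. By Lemma
\ref{lem-sound}, it suffices to show that $\ok$ and $\child$ are computable.
For $\ok$, this is Lemma \ref{lem-exp}. Let $t\in I'$ and $n\in\SN$. The
contracta of $\child~t~n$ are the terms $g\,n'$ with $t\to^*\Lim'g$ and
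$n\to^*n'$, and they are in $I'$. So $\child~t~n\in\SN$. Each of its reducts
of the form $\Lim'h$ is a reduct of a contractum, so $h\in\SN\A I'$. Hence
$\child~t~n\in I'$.

We now prove that, for each $t\in I'$, there are infinitely many numerals
$i$ such that $w~i~t$ does not reduce to $0$. Take an infinite descending
sequence $n_1,n_2,\ldots$ and let $t_k=t/(n_1,\ldots,n_k)$. If
$\ok~t_k\to^*0$, then $t_k$ reduces to a term headed by $\Lim'$. If
$t_{k+1}$ reduces to such a term, then so does $t_k$. Suppose that
$\ok~t_k\to^*0$ for infinitely many $k$. Then, for all $k\ge0$, we have
$t_k\to^*\Lim'g_{k+1}$ for some $g_{k+1}$, and
$t_{k+1}\to^*g_{k+1}n_{k+1}$. Thus $t$ has a branch with respect to $\Lim'$.
This contradicts Lemma \ref{lem-wf}, applied to $\ord'$. The claim follows
by (b) and confluence.

For $t\in I'$ and $i\in\SN$, define $\delta(t,i)$ as follows. If $i$ reduces
to a numeral $i_0$, it is the least $d$ such that $w~(i_0+d)~t$ does not
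reduce to $0$. Otherwise it is $0$. By confluence, $\delta$ is invariant
under reduction. We must prove that
\[
S(t,i,A)=\search~\Tt~(w~i~t)~t~(s~i)~A
\]
belongs to every candidate, for all $t\in I'$ and $i,A\in\SN$. Its arguments
are in $\SN$, and we proceed by induction on $\delta(t,i)$. If it is $0$,
then $w~i~t$ does not reduce to $0$ and there is no contractum. Otherwise,
the contracta are the terms $S(t',i',A')$ with $t\to^*t'$, $s\,i\to^*i'$ and
$A\to^*A'$, and $\delta(t',i')=\delta(t,i)-1$. Lemma \ref{lem-exp}
concludes.\qed
\end{proof}

\begin{theorem}[Lower bound]\label{thm-lower}
Let $\cA$ be a stable base, and let $E$ be the set of $e$ such that
$T_e\in I_{\ord}$ in $\cA_e$.
\begin{enumerate}
\item $\bW\subseteq E$.
\item If $e\in E\setminus\bW$, then $\cA_e$ satisfies (H) and is not
strongly normalizing.
\item If $\iter\in\Rec(\ord)$, then $E=\bW$.
\end{enumerate}
In particular, if all the mild extensions of $\cA$ that satisfy (H) are
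strongly normalizing, then $E=\bW$, and $E$ is $\Pi^1_1$-complete.
\end{theorem}

\begin{proof}
(1) By Lemma \ref{lem-grow}, it suffices to check that $\Lim$ is computable
in $\cA_e$. Let $g\in\SN\A I_{\ord}$, let $f\in\Rec(\ord)$, and let $\vec u$
be valid further arguments for $f$. Reducts of $g$ and $\vec u$ are again
valid. By stability, $f$ is head-computable, so all the contracta of
$f\,(\Lim~g)\,\vec u$ lie in the interpretation of its output type. By Lemma
\ref{lem-exp}, so does this term. Hence $\Lim~g\in I_{\ord}$.

(2) The old sets of recursors are admissible by stability, and $\Rec(\Unit)$
is vacuously complete. By Lemmas \ref{lem-loop} and \ref{lem-search}, it
remains to see that $\grow$ is head-computable. Write $T_e=\Lim~g$. Since
$\Rec(\ord)$ is complete, $g\,m\in I_{\ord}$ for all $m\in\SN$. As
$g\,m\to^*G(m)$, we get $G(m)\in I_{\ord}$. Therefore $k~G(m)\in R$ for all
$k\in I_{\ord}\A R$.

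(3) If $e\in E$ then $\iter~T_e\in\I{O}$, so $T_e$ has no branch by Lemma
\ref{lem-iter}. Hence $e\in\bW$ by Lemma \ref{lem-loop}.\qed
\end{proof}

The same trees show that the method is incomplete, whatever recursors are
used.

\begin{corollary}[Incompleteness]
There is a finite, strongly normalizing CAC $\cB$ such that, in any CAC
containing $\cB$, no interpretation makes all the symbols of $\cB$
computable.
\end{corollary}

\begin{proof}
Let $\cB_e$ consist of the signature of Section \ref{sec-ord} together with
$\It$, $\iter$, $\Unit$, $\Tt$ and $\grow$. Assume that $e\in\bW$. Give
$\ord$ its introduction-based interpretation, and interpret the other types
by $\SN$. The constructors and $\It$ are computable, and so are $\iter$ and
$\grow$ by Lemmas \ref{lem-wf}, \ref{lem-iter} and \ref{lem-grow}. Hence
$\cB_e$ is strongly normalizing.

Typability is recursively enumerable and $\to$ is finitely branching, so the
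set of $e$ for which $\cB_e$ is strongly normalizing is arithmetical. As it
includes $\bW$, it contains some $e\notin\bW$. Take $\cB=\cB_e$. If its
symbols were computable, $I_{\nat}$ would contain the numerals and we would
have $\iter~T_e\in\I{O}$ by Lemma \ref{lem-sound}. But $T_e$ would have a
branch, as in Lemma \ref{lem-loop}, contradicting Lemma \ref{lem-iter}.\qed
\end{proof}

\section{Recursors of finite type}
\label{sec-finite}

We now exhibit a large class of recursors that fall short of the bound.

\begin{definition}[Finite types]
The {\em finite types} are the closed types generated by
\[
W::=\nat\mid\List\mid W\A W\mid
(X:\star)(\vec W_1\A X)\A\cdots\A(\vec W_p\A X)\A X,
\]
where each $\vec W_i$ is a possibly empty sequence of finite types.
\end{definition}

The last clause is the usual encoding of a finite sum of finite products.

\begin{theorem}[Finite types do not suffice]\label{thm-finite}
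Let $\cA$ be a stable base whose symbols, types, rules and sets of recursors
are given recursively. Assume that each $f\in\Rec(\ord)$ has a type
$\ord\A W_f$ with $W_f$ a finite type. Then some mild extension of $\cA$
satisfies (H) and is not strongly normalizing.
\end{theorem}

\begin{proof}
For $Y\subseteq\SN$, let $\overline Y$ be the set of $t\in\SN$ such that,
whenever $t\to^*u$ with $u$ not neutral, $y\to^*u$ for some $y\in Y$. This
is a candidate that includes $Y$. It is the least one: given a candidate
$R\supseteq Y$, we get $t\in R$ for $t\in\overline Y$ by induction on the
reductions of $t$, using (R3) if $t$ is neutral and (R2) otherwise.

From a finite type $W$, we now compute an arithmetical formula in $e$ and
$t$ which expresses that $t\in\I{W}$ in $\cA_e$. Reduction and neutrality
are arithmetical, uniformly in $e$. By orthogonality, $\to$ is finitely
branching, so $t\in\SN$ means that the reductions of $t$ have bounded
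length. This settles $\nat$ and $\List$, and the case of an arrow is
immediate. In the last case, for terms $\vec k=k_1\ldots k_p$, let
\[
Y(\vec k)=\{k_i\vec u\mid 1\le i\le p,\ \vec u\in\I{\vec W_i}\}.
\]
When $X$ is interpreted by $R$, the arguments $\vec k$ are valid exactly if
$Y(\vec k)\subseteq R$. Hence $t\in\I{W}$ if and only if
$t\,A\,\vec k\in\overline{Y(\vec k)}$ for all $A\in\SN$ and all $\vec k$
such that $Y(\vec k)\subseteq\SN$. By induction hypothesis, this condition
is arithmetical.

Now, $e\in E$ if and only if $f\,T_e\in\I{W_f}$ in $\cA_e$ for all
$f\in\Rec(\ord)$. So $E$ is $\Pi^0_1$ relative to the set of true
arithmetical sentences, hence hyperarithmetical. Therefore $E\neq\bW$, and
Theorem \ref{thm-lower} applies.\qed
\end{proof}

For instance, let $\Rec(\ord)$ contain, for every finite type $W$, the
symbol
\[
\iter_W:\ord\A\List\A W\A((\nat\A W)\A W)\A(X:\star)(W\A X)\A X
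\]
which iterates at type $W$ over the subtree at a given path:
\[
\begin{array}{r@{~\to~}l}
\iter_W~\zero~l~a~b~X~k & k~a\\
\iter_W~(\Lim~g)~\nil~a~b~X~k &
k~(b~[n:\nat](\iter_W~(g~n)~\nil~a~b~W~\id_W))\\
\iter_W~(\Lim~g)~(\cons~n~l)~a~b~X~k & \iter_W~(g~n)~l~a~b~X~k
\end{array}
\]
The continuation $k$ only serves to keep $\iter_W$ from being a constructor.
In any extension, these symbols are head-computable. Indeed, if
$g\in\SN\A I_{\ord}$, the recursive calls are computable by definition of
$I_{\ord}$, and Lemma \ref{lem-exp}(1) handles the abstraction. Completeness
follows from the third rule, as for $\At$. With the signature of Section
\ref{sec-ord} and $\It$, we thus have a stable base. All its symbols are
computable, so it is strongly normalizing. Nevertheless, Theorem
\ref{thm-finite} applies to it.

\section{Higher-order arithmetic}
\label{sec-hoa}

We turn to the complexity of admissibility itself. By {\em higher-order
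arithmetic} we mean the language of the structure
$(\mathbb{N},\mathcal{P}(\mathbb{N}),\mathcal{P}^2(\mathbb{N}),\ldots;
+,\times,\in)$, with full power sets. We use a directed variant of the
equality types considered in \cite{tlca}:
\[
\begin{array}{l}
\Sub:\star\A\star\A\star,\qquad\refl:(Y:\star)\Sub~Y~Y,\\
\cast:(A:\star)(B:\star)\Sub~A~B\A A\A B,\\
\test:(A:\star)(B:\star)\Sub~A~B\A(X:\star)X\A X,\\[1mm]
\cast~A~B~(\refl~Y)~x\to x,\qquad\test~A~B~(\refl~Y)~X~x\to x.
\end{array}
\]
As usual in CAC, these left-linear rules are typed after identifying $A$ and
$B$ with $Y$. No argument of $\refl$ is accessible, and
$\Rec(\Sub)=\{\cast,\test\}$. This set is admissible: the head-reduct is
$x$, and $A$ and $B$ both receive the value of $Y$. Let $\cF$ be the set of
terms of $\SN$ that reduce to no term $\refl~u$. It is a candidate,
different from $\SN$.

\begin{lemma}\label{lem-sub}
For $a,b\in\SN$, the candidate $I_{\Sub}(a,R)(b,S)$ is $\SN$ if
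$R\subseteq S$, and $\cF$ otherwise.
\end{lemma}

\begin{proof}
Let $t\in\SN$. The condition that $\test$ imposes on $t$ always holds, by
Lemma \ref{lem-exp}. The one imposed by $\cast$ is that
$\cast~a^*\,b^*\,t~x\in S$ for all $x\in R$. If $t\in\cF$, there is no
contractum and the condition holds. Otherwise, the contracta are $x$ and its
reducts. By (R2) and Lemma \ref{lem-exp}, the condition then amounts to
$R\subseteq S$.\qed
\end{proof}

So $\Sub$ turns an inclusion of candidates into one of two truth values.
Consider the formulas built from atoms $x^n\mathrel\varepsilon y^{n+1}$ and
$\false$ by implication and universal quantification, where each variable
has a level $n\ge0$. Let $K_0=\star$ and $K_{n+1}=K_n\A\star$. Let
$\bot=(X:\star)X$ and $\top=\Sub~\bot~\bot$. We translate formulas to types,
giving the kind $K_n$ to the variables of level $n$:
\[
\begin{array}{r@{~=~}l@{\qquad}r@{~=~}l}
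(x\mathrel\varepsilon y)^\circ & \Sub~\top~(y~x), &
(\varphi\supset\psi)^\circ & \Sub~\varphi^\circ~\psi^\circ,\\
\false^\circ & \Sub~\top~\bot, &
(\forall x^n\varphi)^\circ & \Sub~((x:K_n)\top)~((x:K_n)\varphi^\circ).
\end{array}
\]
Let $M_n$ be the set $\I{K_n}\times\cR_{K_n}$, where first components are
taken modulo $\ad$. Put $(u,S)\mathrel\varepsilon(v,P)$ if $P(u,S)=\SN$.
This defines a structure $M$, and a valid valuation is an assignment in $M$.

\begin{lemma}[Truth]\label{lem-truth}
For a valid $\rho$, $\I{\varphi^\circ}_\rho$ is $\SN$ if
$M,\rho\models\varphi$, and $\cF$ otherwise.
\end{lemma}

\begin{proof}
The only symbol in a translation is $\Sub$. By Lemma \ref{lem-sound}, the
instances of its arguments are in $\SN$, so Lemma \ref{lem-sub} applies
throughout. We get $\I{\top}=\SN$. Also $\I{\bot}\neq\SN$, since
interpreting $X$ by $\cF$ shows that $[X:\star](\refl~X)\notin\I{\bot}$. We
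proceed by induction on $\varphi$. The cases of atoms, $\false$ and
implication are immediate.

Consider $\forall x^n\varphi$. If $\varphi$ holds for all values of $x$, the
two products have the same interpretation. Suppose that it fails for
$(u,S)$. The term $t=[x:K_n](\refl~\bot)$ is in the interpretation of the
first product by Lemma \ref{lem-exp}. It is not in that of the second, since
$t\,u\notin\cF$.\qed
\end{proof}

\begin{lemma}[Fullness]\label{lem-full}
From a sentence of higher-order arithmetic, one can compute a closed formula
$\varphi\neq\false$ that holds in $M$ if and only if the sentence is true.
\end{lemma}

\begin{proof}
Every $Y\subseteq M_n$ is of the form $\{q\mid q\mathrel\varepsilon p\}$.
Indeed, take $p=(v,P)$ with $v$ a variable, and let $P(u,S)$ be $\SN$ if
$u\ad u'$ for some $(u',S)\in Y$, and $\cF$ otherwise. Let $\pi_0$ be the
identity of $M_0$, and let
$\pi_{n+1}(p)=\{\pi_n(q)\mid q\mathrel\varepsilon p\}$. By induction,
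$\pi_n$ maps $M_n$ onto $\mathcal{P}^n(M_0)$. Using the classical
abbreviations, define
\[
\begin{array}{r@{~~\mbox{as}~~}l}
x\approx_0x' &
\forall y^1(x\mathrel\varepsilon y\supset x'\mathrel\varepsilon y),\\
x\in_n y & \exists z^n(z\approx_nx\wedge z\mathrel\varepsilon y),\\
y\approx_{n+1}y' & \forall x^n(x\in_ny\leftrightarrow x\in_ny').
\end{array}
\]
By induction on $n$, these formulas express equality and membership between
the images under $\pi$. We can therefore translate any statement about the
full hierarchy $(\mathcal{P}^n(M_0))_n$. The set $M_0$ is infinite, since
distinct variables are not convertible. So this hierarchy interprets the
standard model of higher-order arithmetic, by the Frege--Russell definition
of numbers as classes of equinumerous finite sets. A double negation ensures
that $\varphi\neq\false$.\qed
\end{proof}

For a closed $\varphi\neq\false$, let $\cC_\varphi$ consist of the symbols
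above, the type $\Unit>\Sub$ with its constructor $\Tt$, and the following
single recursor for $\Unit$:
\[
\begin{array}{l}
\Loop:\Unit\A\Sub~\varphi^\circ~\false^\circ\A(X:\star)X,\\[1mm]
\Loop~\Tt~h~X~\to~
\Loop~(\test~\varphi^\circ~\false^\circ~h~\Unit~\Tt)~h~X.
\end{array}
\]

\begin{lemma}\label{lem-cphi}
The system $\cC_\varphi$ is strongly normalizing. Its sets of recursors are
admissible if and only if $M\models\varphi$.
\end{lemma}

\begin{proof}
Let $N=\Sub~\varphi^\circ~\false^\circ$, and let $L(h,A)$ be the right-hand
side of the last rule, with $A$ for $X$. Assume that $h\in\cF$ and
$A\in\SN$. The first argument of $\Loop$ in $L(h,A)$ has no contractum, so
it is in $\SN$ and does not reduce to $\Tt$. Thus $L(h,A)$ has no contractum
either, and it belongs to every candidate.

The only condition at stake in admissibility is the head-computability of
$\Loop$. If $M\models\varphi$, then $\I{N}=\cF$ by Lemma \ref{lem-truth},
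and we have just proved this condition. Otherwise $\I{N}=\SN$, so
$h=\refl~\bot$ is a valid argument. But $L(h,A)\to\Loop~\Tt~h~A\to L(h,A)$,
and the condition fails.

For strong normalization, we use another interpretation $J$. Let
$J_{\Unit}=\SN$. Let $J_{\Sub}(a,R)(b,S)$ be $\SN$ if $R\subseteq S$ and
$a\ad b$, and $\cF$ otherwise. It is invariant under reduction by
confluence. Clearly, $\Tt$ and $\refl$ are computable. So are $\test$ and
$\cast$ by Lemma \ref{lem-exp}, because an element of $J_{\Sub}(a,R)(b,S)$
can reduce to some $\refl~u$ only if $R\subseteq S$. Since $\varphi^\circ$
and $\false^\circ$ are distinct normal terms, $N$ is now interpreted by
$\cF$. Hence $\Loop$ is computable, by the first paragraph and Lemma
\ref{lem-exp}. Lemma \ref{lem-sound} concludes.\qed
\end{proof}

\begin{theorem}[Complexity of admissibility]
Each of the following problems is many-one reducible to the other.
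\begin{enumerate}
\item Is a given sentence of higher-order arithmetic true?
\item Given a finite CAC that meets the syntactic part of (H), are its sets
of recursors admissible?
\end{enumerate}
The reduction of (1) to (2) only produces strongly normalizing systems with
three rules.
\end{theorem}

\begin{proof}
Lemmas \ref{lem-full} and \ref{lem-cphi} reduce (1) to (2). Conversely, code
terms by numbers. For each fixed kind $K$, the set $\cR_K$ is then a
definable set of objects of some finite order. For each fixed type $T$,
unfolding the clauses for $\I{T}_\rho$ gives a definition of it from $I$ and
$\rho$. Following the precedence, each $I_C$ is defined as the greatest
lower bound of the pre-fixpoints of a definable operator. Admissibility
involves only the finitely many types of the symbols, and quantifies over
terms and over finitely many sets $\cR_K$. It is thus a sentence of
higher-order arithmetic, which can be computed from the system.\qed
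\end{proof}

By Tarski's theorem on truth, no formula of arithmetic of any finite order
characterizes admissibility. Moreover, the continuum hypothesis is a
sentence of third-order arithmetic, and the above proofs take place in ZFC.

\begin{corollary}
There is a CAC with three rules for which ZFC proves both that it is
strongly normalizing, and that its recursors are admissible if and only if
the continuum hypothesis holds.
\end{corollary}

\section{Conclusion}

Admissible recursors cannot be freely combined with the General Schema. For
Brouwer ordinals, the missing requirement is that computable trees have no
infinite branch. A stable choice of recursors has to enforce this on all
primitive recursive trees of descending sequences. The polymorphic iterator
does so, while the iterators at all finite types together do not. We have
not proved a corrected normalization theorem for arbitrary dependent and
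mutually defined types, though Lemma \ref{lem-iter} indicates the hypothesis
to add. Independently of this correction, admissibility is as hard as
higher-order truth, so syntactic conditions can only ever approximate it.

\end{document}
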